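\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\xb}{\bar{x}}
\newcommand{\yb}{\bar{y}}
\newcommand{\admmq}{\texttt{ADMM-Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Convergence Proof for the\\ Alternating Direction Method of Multipliers for Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a quantized model means minimizing a smooth loss over a discrete set. Huang, Singhania, Sanjabi, Mitra and Razaviyayn proved that every limit point of their ADMM scheme for this problem, \admmq, is a fixed point of projected gradient descent. We give a short proof of this theorem under the same condition on the penalty parameter. The quadratic models of the loss at two consecutive iterates differ by an affine function, and evaluating this function at the quantized iterate produces a difference of two squares. The resulting inequality yields both feasibility and stationarity of limit points. No block-by-block estimate of the Lagrangian, lower bound, envelope function or shifted subsequence is needed, and the constraint set may be any closed set. The same affine function also gives the wider penalty range of Themelis and Patrinos without a case analysis.
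\end{abstract}

\section{Introduction}

Restricting the weights of a model to a few values saves memory and energy, but it makes training a discrete optimization problem. The Alternating Direction Method of Multipliers (ADMM) suits this problem because it separates a smooth minimization from a rounding step. The main theorem of \citet[Theorem~3.9]{huang} gives a guarantee for the resulting algorithm, \admmq. If the penalty $\rho$ exceeds an explicit threshold, then every limit point is \emph{$\rho$-stationary}: it is a nearest feasible point to its own gradient step with stepsize $1/\rho$.

For projected gradient descent, the same conclusion takes a few lines. The existing proofs for ADMM have more stages, since they either follow three variables through three updates or pass to the Douglas--Rachford method and its envelope.

\medskip
\noindent\textbf{Brief Problem Description.} We keep the algorithm and the hypotheses of Huang et al., and ask:
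\begin{itemize}
\item Can \admmq{} be analyzed as directly as projected gradient descent?
\item Can this be done with no loss in the range of penalties?
\end{itemize}

The answer to both questions is yes. Each iteration starts at a point $x$, finds a feasible minimizer $y$ of the quadratic model of the loss at $x$, and moves to a new point $x^+$. Put $u=x^+-x$ and $v=y-x^+$. The old model minus the new one is an affine function with gradient $\rho(u-v)$, while $y-x=u+v$. So this function changes by exactly $\rho(\|u\|^2-\|v\|^2)$ from $x$ to $y$. This is the only computation in the proof, which is given in full in Appendix~\ref{app:main}.

\subsection{State of the art}

Earlier work falls into two groups. After reviewing them, we list the ideas that our proof borrows.

\medskip
\noindent\textbf{ADMM for quantized models.} \citet{leng} trained low-bit networks with ADMM, and \citet{huang} proved the theorem revisited here. More recently, \citet{lucas} proved convergence of an ADMM method for post-training quantization whose penalties grow so that $\sum_r1/\rho_r<\infty$. Our penalty is fixed.

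\medskip
\noindent\textbf{Nonconvex ADMM.} One line of analysis estimates the change in the augmented Lagrangian under each update and adds the estimates \citep{ames,li15,hong}. Huang et al.\ follow this line, and it remains in use; see, e.g., \citet{mei}. A second line studies Douglas--Rachford splitting, through a merit function \citep{li16} or through the envelope of \citet{patrinos}. The work closest to ours is that of \citet{themelis}. They allow relaxation and a general nonsmooth term. Without relaxation, their penalty range is $\rho>\max\{L_f,2\mu\}$ in the notation below, and it is tight for their problem class. The theorem of Huang et al.\ can also be deduced from their results. Remarks~\ref{rem:lagr} and~\ref{rem:env} compare the proofs.

\medskip
\noindent\textbf{Borrowed ideas.} Identifying the multiplier with a negative gradient, and bounding its increments by primal increments, is standard; \citet{li15} attribute the bound to Ames and Hong. Reading the nonsmooth step as the minimization of a quadratic model appears in \citet[(3.2)]{themelis}. Using a limit point in place of a lower bound appears in \citet[Theorem~1]{li15}. Keeping a free comparison point while passing to the limit is usual for majorization methods \citep{bsum}, and \citet[Appendix~D]{huang} do so for projected gradient descent. The fact that two models differ by an affine function is a form of the three-point identity of \citet{chen}. Our contribution is the difference-of-squares derivation of the descent inequality, the reduction of the whole theorem to that one inequality, and the case-free argument of Section~\ref{sec:small}.

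\section{Problem Formulation}

Let $\cA\subseteq\mathbb{R}^d$ be nonempty and closed, and let $f:\mathbb{R}^d\to\mathbb{R}$. The problem is
\begin{equation}\label{eq:problem}
\min_x\ f(x)\qquad\text{s.t.}\quad x\in\cA .
\end{equation}

\begin{definition}
We write $\cP_\cA(z)$ for a point of $\cA$ nearest to $z$ in the Euclidean norm. Ties may be resolved arbitrarily, and differently at each iteration.
\end{definition}

\begin{example}
Huang et al.\ state their theorem for finite sets, such as $\{-1,+1\}^d$. Closed sets also include the infinite lattices used in their quadratic experiments.
\end{example}

\section{ADMM for Quantization (\admmq)}

\subsection{Description of \admmq}

Introduce a copy $y\in\cA$ of the variable $x$. The augmented Lagrangian for the constraint $x=y$ is
\[
\cL(x,y,\lambda)=f(x)+\langle\lambda,x-y\rangle+\frac{\rho}{2}\|x-y\|^2,\qquad y\in\cA .
\]
Algorithm~\ref{alg} minimizes it in $y$, then in $x$, and then updates the multiplier.

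\begin{algorithm}[ht]
\caption{\admmq{} \citep{huang}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a penalty $\rho>0$ and any $x^0,\lambda^0\in\mathbb{R}^d$
\For{$r=0,1,2,\ldots$}
\State $y^{r+1}=\cP_\cA(x^r+\rho^{-1}\lambda^r)$
\State $x^{r+1}=\arg\min_x\cL(x,y^{r+1},\lambda^r)$
\State $\lambda^{r+1}=\lambda^r+\rho(x^{r+1}-y^{r+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis of \admmq}\label{sec:main}

We use two of the three assumptions of Huang et al. The remaining one, that $f$ is bounded below on $\cA$, is not needed.

\begin{assumption}\label{as:lip}
The loss $f$ is differentiable, and $\|\nabla f(x)-\nabla f(w)\|\le L_f\|x-w\|$ for all $x,w$.
\end{assumption}

\begin{assumption}\label{as:weak}
For some $\mu\ge0$, the function $f+\frac{\mu}{2}\|\cdot\|^2$ is convex.
\end{assumption}

Both are in force from now on. We always take $\rho>\mu$, as the hypothesis of each theorem implies, so the $x$-update is well defined. The quadratic model of $f$ at $x$ is
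\[
Q(a;x)=f(x)+\langle\nabla f(x),a-x\rangle+\frac{\rho}{2}\|a-x\|^2,
\qquad\text{and we write }Q_r=Q(\,\cdot\,;x^r).
\]
Completing the square shows that
\begin{equation}\label{eq:argmin}
\arg\min_{a\in\cA}Q(a;x)=\arg\min_{a\in\cA}\big\|a-\big(x-\rho^{-1}\nabla f(x)\big)\big\| .
\end{equation}
One lemma suffices. It and the theorem are proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:step}
Let $c=\frac{\rho-\mu}{2}-\frac{L_f^2}{\rho}$. For every $r\ge1$ we have $\rho\|y^{r+1}-x^{r+1}\|\le L_f\|x^{r+1}-x^r\|$ and
\begin{equation}\label{eq:key}
Q_{r+1}(y^{r+1})+c\,\|x^{r+1}-x^r\|^2\le Q_r(a)\qquad\text{for all }a\in\cA .
\end{equation}
\end{lemma}

The next notion is Definition~3.6 of Huang et al. For sparsity constraints, it is the $L$-stationarity of \citet{beck}.

\begin{definition}\label{def:stat}
A point $\xb$ is $\rho$-stationary for~\eqref{eq:problem} if
\[
\xb\in\arg\min_{a\in\cA}\big\|a-\big(\xb-\rho^{-1}\nabla f(\xb)\big)\big\| .
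\]
\end{definition}

\begin{theorem}[Huang et al., for finite $\cA$]\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:weak} hold, and let $\rho^{-1}L_f^2<(\rho-\mu)/2$. If $(\xb,\yb,\bar\lambda)$ is a limit point of the iterates of \admmq, then $\xb=\yb$, and this point is $\rho$-stationary.
\end{theorem}

The proof uses~\eqref{eq:key} twice. The choice $a=y^r$ gives $\xb=\yb$, and a fixed $a$ gives stationarity.

\begin{remark}\label{rem:lagr}
For $r\ge1$ one has $Q_r(y^r)=\cL(x^r,y^r,\lambda^r)$. So the case $a=y^r$ of~\eqref{eq:key} is the known sufficient decrease inequality, and the monotone quantity is not new. The savings lie in how the inequality is obtained and used. Huang et al.\ obtain it from separate estimates for the $y$-, $x$- and $\lambda$-updates (their Lemma~3.5), and they prove a lower bound on $\cL$ (their Lemma~3.4). Given a convergent subsequence indexed by $r_t$, they then find the limits of $x^{r_t+1}$ and $\lambda^{r_t+1}$, extract a further subsequence on which $y^{r_t+1}$ is constant, and identify that constant. \citet[Theorem~1]{li15} avoid the lower bound, but they also use three block estimates and the limits of the shifted iterates. Here one evaluation of an affine function replaces the three estimates, and the other steps are not needed.
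\end{remark}

\begin{remark}\label{rem:env}
The route through \citet{themelis} converts ADMM to Douglas--Rachford splitting (their Theorem~5.5). It then uses properties of the proximal map (Proposition~2.3), a lower bound on the envelope (Theorem~3.4), and a term-by-term expansion of the envelope followed by a case analysis (Theorem~4.1). Some of this serves their greater generality, and the cases can be skipped under the hypothesis of Theorem~\ref{thm:main}. Our proof also dispenses with the change of variables, the proximal map, the envelope and its lower bound. The identity $\langle u-v,u+v\rangle=\|u\|^2-\|v\|^2$ takes the place of the expansion leading to their~(4.6).
\end{remark}

\section{\admmq{} with a Smaller Penalty}\label{sec:small}

This section is not needed for Theorem~\ref{thm:main}. It shows that the same device reaches the penalty range of Themelis and Patrinos. The proof of Lemma~\ref{lem:step} bounds the affine function $Q_r-Q_{r+1}$ at $x^r$ only. Bounding it at both $x^r$ and $x^{r+1}$ gives the following lemma. The proofs are in Appendix~\ref{app:small}.

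\begin{lemma}\label{lem:small}
If $\rho>\max\{L_f,2\mu\}$, then~\eqref{eq:key} holds for every $r\ge1$ with $c$ replaced by
\[
c'=\frac{(\rho-2\mu)(\rho-L_f)^2}{2\rho(\rho+\mu)}>0 .
\]
\end{lemma}

\begin{theorem}\label{thm:small}
The conclusion of Theorem~\ref{thm:main} holds whenever $\rho>\max\{L_f,2\mu\}$. If in addition $\cA$ is finite, then there is a $\rho$-stationary point $\yb$ such that $y^r=\yb$ for all large $r$, and $(x^r,\lambda^r)\to(\yb,-\nabla f(\yb))$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:small} covers every penalty allowed in Theorem~\ref{thm:main}. Indeed, $\nabla f+L_f\,\mathrm{id}$ is monotone, so Assumption~\ref{as:weak} also holds with $m=\min\{\mu,L_f\}$ in place of $\mu$. The condition $\rho(\rho-\mu)>2L_f^2$ gives $\rho>L_f$ and $(\rho-2m)(\rho+m)=\rho(\rho-m)-2m^2>0$. Hence $\rho>\max\{L_f,2m\}$.
\end{remark}

\appendix

\section{Proofs in Section~\ref{sec:main}}\label{app:main}

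\noindent\textbf{Lemma~\ref{lem:step}.}
\emph{Let $c=\frac{\rho-\mu}{2}-\frac{L_f^2}{\rho}$. For every $r\ge1$ we have $\rho\|y^{r+1}-x^{r+1}\|\le L_f\|x^{r+1}-x^r\|$ and}
\[
Q_{r+1}(y^{r+1})+c\,\|x^{r+1}-x^r\|^2\le Q_r(a)\qquad\text{for all }a\in\cA. \tag{\ref{eq:key}}
\]

\begin{proof}
The optimality condition of the $x$-update is $0=\nabla f(x^{r+1})+\lambda^r+\rho(x^{r+1}-y^{r+1})=\nabla f(x^{r+1})+\lambda^{r+1}$. So for $r\ge1$ we have $\lambda^r=-\nabla f(x^r)$, and by~\eqref{eq:argmin} the point $y^{r+1}$ minimizes $Q_r$ over $\cA$. Put $u=x^{r+1}-x^r$ and $v=y^{r+1}-x^{r+1}$. The $\lambda$-update now reads $\nabla f(x^{r+1})-\nabla f(x^r)=\rho v$, so $\rho\|v\|\le L_f\|u\|$.

The quadratic terms cancel in $\ell=Q_r-Q_{r+1}$. Thus $\ell$ is affine, with gradient $\rho u+\nabla f(x^r)-\nabla f(x^{r+1})=\rho(u-v)$. By weak convexity,
\[
\ell(x^r)=f(x^r)-f(x^{r+1})+\langle\nabla f(x^{r+1}),u\rangle-\frac{\rho}{2}\|u\|^2\ \ge\ -\frac{\rho+\mu}{2}\|u\|^2 .
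\]
Since $y^{r+1}-x^r=u+v$,
\[
\ell(y^{r+1})=\ell(x^r)+\rho\langle u-v,u+v\rangle\ \ge\ \frac{\rho-\mu}{2}\|u\|^2-\rho\|v\|^2\ \ge\ c\,\|u\|^2 .
\]
Together with $Q_r(y^{r+1})\le Q_r(a)$, this is~\eqref{eq:key}.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{If $c>0$ and $(\xb,\yb,\bar\lambda)$ is a limit point of the iterates, then $\xb=\yb$, and this point is $\rho$-stationary.}

\begin{proof}
By~\eqref{eq:key} with $a=y^r$, the sequence $(Q_r(y^r))_{r\ge1}$ is nonincreasing. Since $Q$ is continuous, a subsequence tends to $Q(\yb;\xb)$, so the whole sequence decreases to this value. The same inequality then forces $x^{r+1}-x^r\to0$. By the first claim of the lemma, $y^r-x^r\to0$, and so $\xb=\yb\in\cA$.

Now fix $a\in\cA$. By~\eqref{eq:key},
\[
Q(\xb;\xb)\le Q_{r+1}(y^{r+1})\le Q(a;x^r)\qquad\text{for all }r\ge1 .
\]
As $\xb$ is a limit point of $(x^r)$, we get $Q(\xb;\xb)\le Q(a;\xb)$. By~\eqref{eq:argmin}, $\xb$ is $\rho$-stationary.
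\end{proof}

\section{Proofs in Section~\ref{sec:small}}\label{app:small}

Here we also use the descent lemma \citep[Lemma~1.2.3]{nesterov}: under Assumption~\ref{as:lip}, $f(w)\le f(x)+\langle\nabla f(x),w-x\rangle+\frac{L_f}{2}\|w-x\|^2$ for all $w,x$. Put $K=\rho+\mu$. For $\rho\ge L_f$, the descent lemma and weak convexity give
\begin{equation}\label{eq:sandwich}
0\le Q(w;x)-f(w)\le\frac K2\|w-x\|^2\qquad\text{for all }w,x .
\end{equation}
The test points below are those of the usual proof of cocoercivity \citep[Theorem~2.1.5]{nesterov}.

\medskip
\noindent\textbf{Lemma~\ref{lem:small}.}
\emph{If $\rho>\max\{L_f,2\mu\}$, then~\eqref{eq:key} holds with $c'=\frac{(\rho-2\mu)(\rho-L_f)^2}{2\rho K}$ in place of $c$.}

\begin{proof}
Keep $u$, $v$ and $\ell$ from Appendix~\ref{app:main}, and let $p=\rho(u-v)$ be the gradient of $\ell$. By~\eqref{eq:sandwich},
\[
-\frac K2\|w-x^{r+1}\|^2\le\ell(w)\le\frac K2\|w-x^r\|^2\qquad\text{for all }w .
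\]
Take $w=x^{r+1}-p/K$ in the left inequality and $w=x^r+p/K$ in the right one. This shows that $\ell(x^{r+1})$ and $-\ell(x^r)$ are both at least $\|p\|^2/(2K)$. Since $y^{r+1}=2x^{r+1}-x^r-p/\rho$ and $\ell$ is affine,
\[
\ell(y^{r+1})=2\ell(x^{r+1})-\ell(x^r)-\frac{\|p\|^2}{\rho}
\ \ge\ \Big(\frac{3}{2K}-\frac1\rho\Big)\|p\|^2=\frac{\rho-2\mu}{2\rho K}\,\|p\|^2 .
\]
Finally, $\|p\|\ge\rho\|u\|-\rho\|v\|\ge(\rho-L_f)\|u\|$, and $Q_r(y^{r+1})\le Q_r(a)$ for all $a\in\cA$.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:small}.}
\emph{If $\rho>\max\{L_f,2\mu\}$, the conclusion of Theorem~\ref{thm:main} holds. If $\cA$ is also finite, then $y^r$ is eventually equal to a $\rho$-stationary point $\yb$, and $(x^r,\lambda^r)\to(\yb,-\nabla f(\yb))$.}

\begin{proof}
For the first claim, the proof of Theorem~\ref{thm:main} applies with $c'$ in place of $c$.

Let $\cA$ be finite. By~\eqref{eq:sandwich}, $Q_r(y^r)\ge\min_\cA f$, so Lemma~\ref{lem:small} with $a=y^r$ gives $x^{r+1}-x^r\to0$. Then $y^r-x^r\to0$ by Lemma~\ref{lem:step}, and hence $y^{r+1}-y^r\to0$. As $\cA$ is finite, $y^r$ is eventually equal to some $\yb$. It follows that $x^r\to\yb$ and $\lambda^r=-\nabla f(x^r)\to-\nabla f(\yb)$. By the first claim, $\yb$ is $\rho$-stationary.
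\end{proof}

\end{document}
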